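# The Cost of Monotonicity in Nonparametric Estimation of Equilibria for First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a bidding function estimated from first-price auction data is nearly an equilibrium: if all bidders adopt it, how much can one of them gain by deviating? With $n$ bids and a bounded valuation density, the minimax gain is of order $(\log n/n)^{1/3}$ among monotone estimators and $n^{-2/5}$ among all estimators. Over all continuous distributions, it stays bounded away from zero among monotone estimators and is of order $n^{-1/4}$ among all estimators. The faster rates are attained by evaluating a smoothly rearranged bidding function at a randomly perturbed valuation. Over Hölder classes, monotonicity is costless exactly when the density is at least Lipschitz.

## 1 Introduction

Monotonicity of the equilibrium strategy is the basic shape restriction in the econometrics of first-price auctions. Henderson et al. (2012), Luo and Wan (2018) and Pinkse and Schurter (2019) impose it when estimating the model of Guerre, Perrigne and Vuong (2000, GPV hereafter). Ma, Marmer, Shneyerov and Xu (2021, MMSX hereafter) impose it through the smooth rearrangement of Dette, Neumeyer and Pilz (2006). Their construction also yields an increasing estimator of the bidding function, which they suggest for computing counterfactual bids.

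This paper asks whether such an estimate retains the defining property of its target. Suppose that every bidder uses the estimated strategy, while valuations still come from the true distribution. We call the expected gain from the best unilateral deviation the *equilibrium gap*. We find its minimax order, including logarithmic factors.

| Valuation distributions | All estimators | Monotone estimators |
|---|---|---|
| Continuous CDF | $n^{-1/4}$ | $1$ |
| Bounded density | $n^{-2/5}$ | $(\log n/n)^{1/3}$ |
| Hölder density, $0<r<1$ | $n^{-2/5}$ | $(\log n/n)^{(r+1)/(2r+3)}$ |
| Hölder density, $r\ge1$ | $n^{-2r/(2r+3)}$ | $n^{-2r/(2r+3)}$ |

The true equilibrium is pure and increasing in every row. Yet in the first three rows, imposing this restriction costs a power of $n$. A monotone strategy passes every undetected fluctuation of the valuation distribution on to the bid distribution, where a rival can exploit it. Adding noise to the valuation removes these fluctuations, at a cost of second order when the density is bounded. Smooth rearrangement approximates the function that maps the noisy valuation to the equilibrium bid distribution.

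The closest work is Fu and Lin (2020). They show that, with $N$ bidders, $\widetilde O(N/\epsilon^2)$ samples of *valuations* suffice to learn $\epsilon$-equilibria. They work with monotone strategies, since any strategy is weakly dominated by a monotone one, and they leave samples of bids as an open direction. Our results show that, in the symmetric model with $N$ fixed, order $\epsilon^{-4}$ bids are necessary and sufficient. No number of bids suffices for monotone strategies.

Chawla, Hartline and Nekipelov (2014) and Cherapanamjeri et al. (2022) use bids to estimate revenues and distributions. Filos-Ratsikas et al. (2026) compute approximate equilibria from queries to the valuation CDF. Their query lower bound, like our statistical lower bounds, compares one strategy under two priors. Perturbing an input to gain robustness is an old idea, known as dithering (Schuchman, 1964), and Brustle, Cai and Daskalakis (2020) use random rounding for this purpose in mechanism design. We know of no earlier minimax rates for the equilibrium gap with bid data.

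Section 2 defines the gap and the estimators. Section 3 treats the MMSX estimator and the first two rows of the table. Section 4 treats smooth densities. All proofs are in the appendix.

**Notation.** We write $a\lesssim b$ or $a=O(b)$ for a bound up to a constant, and $a\asymp b$ for two-sided bounds. Constants, including the generic $c,C>0$, depend only on $N$ and, where these appear, on the Hölder parameters and the kernel. The indicator of $J$ is $1_J$, Leb is Lebesgue measure, and $dy^m:=my^{m-1}dy$.

## 2 The Model and the Estimators

There are $L$ auctions with $N\ge2$ bidders each. Put $n:=NL$ and $m:=N-1$.

**Assumption 1 (Data).** The $n$ valuations are i.i.d. on $[0,1]$, with continuous CDF $F$ and quantile function $Q$. Only the equilibrium bids $B_{il}=s_F(V_{il})$ are observed, where
$$s_F:=\beta_F\circ F,\qquad \beta_F(u):=u^{-m}\int_0^uQ(y)\,dy^m .$$

The function $\beta_F$ is absolutely continuous and strictly increasing, and its inverse is the bid CDF $G$. It satisfies $u\beta_F'=m(Q-\beta_F)$. This is the quantile form of GPV's inverse strategy $\xi(b)=b+G(b)/(mg(b))$, where $g=G'$.

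A strategy $\sigma$ assigns a possibly random bid in $[0,1]$ to each valuation. It is *monotone* if it is a nonrandom, nondecreasing function. Let $P_\sigma(b)$ be the probability that the bid $b$ wins against $m$ independent rivals who use $\sigma$, with ties broken uniformly. If $V\sim F$ and $B$ is the bid that $\sigma$ prescribes, the equilibrium gap is
$$\varepsilon(\sigma,F):=\mathrm E\Big[\sup_b\,(V-b)P_\sigma(b)-(V-B)P_\sigma(B)\Big].$$
For a class $\mathcal F$ of distributions, define
$$\mathcal R(\mathcal F):=\inf_{\widehat\sigma}\sup_{F\in\mathcal F}\mathrm E\,\varepsilon(\widehat\sigma,F).$$
The infimum is over all, possibly randomized, rules that select a strategy from the observed bids. Let $\mathcal R^\uparrow(\mathcal F)$ be the same infimum over rules that select monotone strategies.

For $2\le A<\infty$, let $\mathcal F_A$ contain the distributions on $[0,1]$ with density at most $A$. Let $\mathcal F_\infty$ contain all those with a continuous CDF. For $r>0$, let $\mathcal H_r$ contain the densities on $[0,1]$ with $1/2\le f\le2$ whose derivative of order $\lceil r\rceil-1$ is Hölder with exponent $r-\lceil r\rceil+1$ and a fixed constant $\Lambda>0$.

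Let $Z$ have a symmetric density on $[-1,1]$, the rearrangement kernel. Let $\widehat\xi$ be a first-step estimator of $\xi$. The MMSX estimator of the bidding function can be written as
$$\widehat s(t):=B_{\min}+\int_{B_{\min}}^{B_{\max}}\mathrm P_Z\big[\widehat\xi(b)\le t+hZ\big]\,db .\tag{2.1}$$
Its *jittered* version is the strategy under which a bidder with valuation $v$ privately draws $Z$ and bids $\widehat s(v+hZ)$.

To dispense with smoothness, we also use a variant with no first-step bandwidth. Let $\widehat G$ be the empirical bid CDF, with $\widehat G^{-1}(0):=B_{\min}$. Take $Z$ uniform on $[-1,1]$ and $h\le1/2$, and define
$$\widehat\Psi(v):=\max_{b\in[0,1]}\Big\{(v-b)\widehat G(b)+\frac{m-1}{m}\int_0^b\widehat G\Big\},\tag{2.2}$$
$$\widehat F_h(t):=\frac{\widehat\Psi(t+h)-\widehat\Psi(t-h)}{2h},\qquad \widehat s_h:=\widehat G^{-1}\circ\widehat F_h .$$
The function $\widehat\Psi$ is convex with slopes in $[0,1]$, so $\widehat s_h$ is nondecreasing. In fact $\widehat\Psi$ is the convex conjugate of an integrated-quantile estimator of the kind introduced by Luo and Wan (2018). Thus $\widehat s_h$ is a smooth rearrangement of isotonic pseudo valuations, taken with respect to $d\widehat G(b)$ instead of $db$.

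## 3 Rates for the Equilibrium Gap

We begin with the MMSX estimator itself.

**Assumption 2 (Rearrangement).** $F\in\mathcal H_1$, $h\asymp n^{-\gamma}$ for some $0<\gamma<1/4$, and
$$\sup_{[B_{\min},B_{\max}]}|\widehat\xi-\xi|=O_p\big((\log n/(nh))^{1/2}+h^3\big).$$

The last condition is the conclusion of Lemma 1 of MMSX for twice continuously differentiable densities.

**Theorem 1.** *Under Assumptions 1 and 2:*

*(a) with probability tending to one, $ch^{3/2}\le\varepsilon(\widehat s,F)\le Ch^{3/2}$;*

*(b) the jittered version of $\widehat s$ has gap $O_p\big(h^2+(\log n/(nh))^{1/2}\big)=o_p(h^{3/2})$.*

**Remark 3.1.** The simulations of MMSX use $\gamma=1/5$. At that bandwidth, jittering lowers the gap from order $n^{-3/10}$ to $O_p(n^{-2/5}\sqrt{\log n})$. The loss in (a) comes from the end of the support, so one might hope to remove it by a monotone correction. The next theorem shows that, for rough densities, no monotone estimator can match jittering.

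**Theorem 2.** *Under Assumption 1, uniformly in $n$ and $2\le A\le\infty$,*
$$\mathcal R(\mathcal F_A)\asymp\min\big\{A^{3/5}n^{-2/5},\,n^{-1/4}\big\},\tag{3.1}$$
$$\mathcal R^\uparrow(\mathcal F_A)\asymp\psi:=\min\Big\{1,\Big(\frac{A^2}{n}\log\Big(e+\frac n{A^2}\Big)\Big)^{1/3}\Big\}.\tag{3.2}$$
*The jittered version of $\widehat s_h$ attains (3.1) with $h=\frac12\max\{(An)^{-1/5},n^{-1/4}\}$. For $A<\infty$, $\widehat s_h$ itself attains (3.2) with $h=\psi/A$.*

**Remark 3.2.** The proof of the $n^{-1/4}$ upper bound controls the largest gain over all valuations. That rate is therefore also minimax for the interim notion of approximate equilibrium used by Fu and Lin (2020).

**Remark 3.3.** For $A<\infty$, pure but nonmonotone strategies also attain (3.1), by a purification argument in the spirit of Milgrom and Weber (1985). Split $[0,1]$ into $M$ equal intervals, and let the econometrician draw and fix one value of $Z$ for each. Given the data, the gap is a Lipschitz function of the $2n$ numbers $\mathrm P[B=B_{il}]$ and $\mathrm E[V1(B=B_{il})]$, with a constant depending only on $n$ and $N$. Each of these is centered at its jittered value and has variance at most $A/M$. It suffices to take $M$ large.

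## 4 Smooth Valuation Densities

The cost of monotonicity disappears at Lipschitz smoothness.

**Theorem 3.** *Suppose that Assumption 1 holds. If $0<r<1$, then*
$$\mathcal R(\mathcal H_r)\asymp n^{-2/5},\qquad\mathcal R^\uparrow(\mathcal H_r)\asymp(\log n/n)^{(r+1)/(2r+3)} .$$
*If $r\ge1$, then $\mathcal R(\mathcal H_r)\asymp\mathcal R^\uparrow(\mathcal H_r)\asymp n^{-2r/(2r+3)}$.*

**Remark 4.1.** For $r\ge1$, the exponent is twice that in GPV's optimal rate for the density. It is attained by the exact equilibrium of an estimated density. At $r=2$, the order of smoothness in MMSX, the optimal gap is $n^{-4/7}$.

## 5 Conclusion

When an estimated strategy is meant to be played by all bidders, a correct monotonicity restriction can slow convergence or prevent uniform consistency. Smooth rearrangement offers a remedy, because its kernel also tells bidders how to randomize. Our results hold for fixed $N$ and homogeneous auctions. We have not addressed covariates, sharp constants, or adaptation to unknown $A$ or $r$.

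# Appendix

The variable $X:=F(V)$ is uniform, and $V=Q(X)$ almost surely. Define
$$\pi_F(v,u):=(v-\beta_F(u))u^m=\int_0^u(v-Q(y))\,dy^m,$$
$$\Gamma(x,u):=\pi_F(Q(x),x)-\pi_F(Q(x),u)=\int_u^x(Q(x)-Q(y))\,dy^m\ge0 .$$

Given a strategy, let $H$ and $\beta$ be the CDF and quantile function of its bid $B$. Conditionally on $(V,B)$, draw the rank $R$ uniformly from $[H(B-),H(B)]$. Then $R$ is uniform and $B=\beta(R)$ almost surely. Put
$$\pi(v,u):=(v-\beta(u))u^m,\qquad U(v):=\sup_{0<u<1}\pi(v,u),\qquad\rho:=U(V)-\pi(V,R)\ge0 .$$
Note that $\pi(v,u)=\pi_F(v,u)-\phi(u)$, where $\phi(u):=(\beta(u)-\beta_F(u))u^m$.

Let $F_h$ be the CDF of $V+hZ$, and let $\Psi(v):=\int_{-\infty}^vF$. Put $\alpha(u):=\widehat G(\beta_F(u))-u$ and $d_n:=\sup|\alpha|$. Then $|G(\widehat G^{-1}(u))-u|\le d_n$. The DKW inequality (Massart, 1990) states that $\mathrm P[d_n>t]\le2e^{-2nt^2}$. Hence $\|d_n\|_p\lesssim\sqrt{p/n}$ for $p\ge1$.

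## A Proofs of the Theorems

**Proof of Theorem 1.** Regard $s:=\beta_F\circ F$ as a Lipschitz function on $\mathbb R$. Replacing $\widehat\xi$ and the extreme bids in (2.1) by their population versions gives $\mathrm E\,s(t+hZ)$. The integrand in (2.1) is monotone in $\widehat\xi$, so
$$e_n:=\sup_t|\widehat s(t)-\mathrm E\,s(t+hZ)|\lesssim\sup|\widehat\xi-\xi|+O_p(1/n).$$
Since $\gamma<1/4$, we have $e_n=o_p(h^{3/2})$.

The derivative $\beta_F'(u)=\int_0^1yQ'(uy)\,dy^m$ is Lipschitz and bounded away from zero. A Taylor expansion gives $\mathrm E\,\beta_F(F(t+hZ))=\beta_F(F_h(t))+O(h^2)$ for all $t$. Hence $\widehat s=\beta_F\circ\tau$, where $\tau:=G\circ\widehat s$ satisfies
$$\sup|\tau-F_h|\lesssim h^2+e_n .$$
Lemma 2 with $\lambda=h$ proves (b).

For (a), note that $F_h-F$ is $O(h^2)$ on $[h,1-h]$ and $O(h)$ elsewhere. Apply Lemma 2 with $\lambda=0$ and
$$\Delta(u)\lesssim h^2+e_n+h\,1\big(\min\{u,1-u\}\le2h\big).$$
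The last term contributes only for $x$ within $O(\sqrt h)$ of $0$ or $1$. This gives the upper bound.

Next, $1-F_h(1)\ge ch$, so $s(1)-\widehat s(1)\ge ch-O(h^2+e_n)$. Take $z=1$ in Lemma 1(c). For $v\in[1-\eta\sqrt h,\,1-h]$, the expression under the supremum equals
$$(s-\widehat s)(1)-(s-\widehat s)(v)F(v)^m-\Gamma(F(v),1)\ge ch-2m\eta^2h-O(h^2+e_n).$$
For a small fixed $\eta$, this is at least $ch/2$ with probability tending to one. These valuations have probability of order $\sqrt h$, which gives the lower bound. ∎

**Proof of Theorem 2.** Write $\widehat s_h=\beta_F\circ\tau$ with $\tau:=G\circ\widehat G^{-1}\circ\widehat F_h$. For uniform $Z$, we have $F_h(t)=(\Psi(t+h)-\Psi(t-h))/(2h)$.

*The bound $n^{-1/4}$.* By Lemma 3(a),
$$\overline\Delta:=\sup_{[-h,1+h]}|\tau-F_h|\le(1+3/h)d_n .$$
Since $F_h(V+hZ)$ is uniform, the CDF of $\tau(V+hZ)$ and its left limits are within $\overline\Delta$ of the uniform CDF. So any bid $b$ wins against jittered rivals with probability within $m\overline\Delta$ of $G(b)^m$.

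Fix $v\in[0,1]$ and $|t-v|\le h$. For $y$ strictly between $F(v)$ and $F_h(t)$, we have $|Q(y)-v|\le2h$. Also $\pi_F(v,\cdot)$ is $m$-Lipschitz and is maximized at $F(v)$. Hence
$$\pi_F(v,\tau(t))\ge\max_u\pi_F(v,u)-2h-m\overline\Delta .$$
Every type therefore gains at most $2h+3m\overline\Delta$ by deviating. With $h=n^{-1/4}/2$, this has expectation $O(n^{-1/4})$.

*A local bound.* Let $A<\infty$ and $k:=Ah\le1$. Split $(0,1]$ into the cells $((j-1)k,x_j]$, where $x_j:=\min\{jk,1\}$. Let $W_j$ be the variable of Lemma 3(b) at $x=x_j$.

Suppose that $u$ lies in cell $j$, and that $t$ is $F_h^{-1}(u)$ or $Q(u)$. Then $|F(t\pm h)-x_j|\le3k$, and Lemma 3(b) gives
$$|\tau(t)-F_h(t)|\le\Delta_j:=2d_n+12AW_j+8(AW_j)^2/k .$$
The moment bound in that lemma yields
$$\|\Delta_j\|_p\lesssim A\sqrt{p/(nk)}\quad\text{whenever}\quad A\sqrt{p/(nk)}\lesssim k.\tag{A.1}$$

*The bound $A^{3/5}n^{-2/5}$.* Let $A\le n^{1/4}$, $h=(An)^{-1/5}/2$ and $a:=Ah^2=k^2/A$. Then $a\asymp A/\sqrt{nk}\asymp A^{3/5}n^{-2/5}$, and (A.1) gives $\mathrm E\Delta_j^2\lesssim a^2$.

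Apply Lemma 2 with $\lambda=h$. For $x$ in cell $i$, the supremum there is at most
$$\sum_j\big(\Delta_j-c_ma(|i-j|-1)_+^2\big)_+ .$$
The terms with $|i-j|\le1$ have expectation $O(a)$. For the others, use $(y-z)_+\le y^2/(4z)$. Their expectations sum to at most $Ca\sum_{d\ge1}d^{-2}$. So the expected gap is $O(a)$.

*The monotone upper bound.* Gaps are bounded by $2$, so assume $\psi<1$. Take $k=\psi$ and $p=\log(e+n/A^2)$, so that $A\sqrt{p/(nk)}=k$. Since $|F_h-F|\le k$, Lemma 2 with $\lambda=0$ bounds the gap by $C(k+\max_j\Delta_j)$. By (A.1),
$$\mathrm E\max_j\Delta_j\le(2/k)^{1/p}\max_j\|\Delta_j\|_p\lesssim k .$$

*Lower bounds.* The classes are nested, so for (3.1) we may assume $A\le2n^{1/4}$. Apply Lemma 5 with $K=\lceil C(n/A^4)^{1/5}\rceil$, $k=1/(4K)$, $\delta=k^2/A$ and $C$ large. Then $nk\delta^2/A^2\le C^{-5}$, and the risk is at least of order $k^2/A\asymp A^{3/5}n^{-2/5}$.

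For (3.2) we may assume $A\le2\sqrt n$. Apply Lemma 6 with $r=0$ and $K=\lceil C/\psi\rceil$. Then $nk\delta^2/A^2\le C^{-3}\log(e+n/A^2)\lesssim C^{-3}\log K$. For large $C$, the risk is at least of order $k\asymp\psi$. ∎

**Proof of Theorem 3.** *Lower bounds.* Use the family of Lemma 4 with $A=2$. Its densities are $1+\sum_j\theta_jD_j'$, where the $D_j$ have disjoint supports and $|D_j^{(i)}|\lesssim\delta k^{-i}$ for $i\le\lceil r\rceil+1$. They belong to $\mathcal H_r$ when $\delta=c'k^{r+1}$ with $c'$ small.

For $r\ge1$, Lemma 5 with $K=\lceil Cn^{1/(2r+3)}\rceil$ gives the order $k^{2r}$. For $r<1$, the inclusion $\mathcal H_1\subset\mathcal H_r$ gives $n^{-2/5}$. Lemma 6 with $K=\lceil C(n/\log n)^{1/(2r+3)}\rceil$ gives the monotone lower bound.

*Estimators of $F$ and $f$.* Split $[0,1]$ into at least two intervals of equal length $h$. On each, take the $L^2$ projection of $\widehat\Psi$ onto polynomials of degree $\lceil r\rceil+1$. Let $\widetilde F$ and $\widetilde f$ be its first and second derivatives.

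By equivalence of norms on polynomials, the $i$-th derivative of the projection of a function $q$ is $O(h^{-i}\sup|q|)$. On interval $j$, $\Psi$ is within $O(h^{r+2})$ of its Taylor polynomial. Apply Lemma 3(b) with $A=2$ and $k=2h$, taking for $x$ the larger of $k$ and the value of $F$ at the right endpoint. On that interval we obtain
$$|\widetilde F-F|\lesssim h^{r+1}+d_n+W_j+W_j^2/h,\qquad|\widetilde f-f|\lesssim h^r+W_j/h+W_j^2/h^2.\tag{A.2}$$

*Upper bounds for $r<1$.* Since $\mathcal H_r\subset\mathcal F_2$, Theorem 2 bounds $\mathcal R$. For $\mathcal R^\uparrow$, take $h\asymp(\log n/n)^{1/(2r+3)}$. Lemma 3(b) with $p=2+\log n$ gives $\|\max_jW_j\|_2\lesssim h^{r+1}$. Hence $\mathrm E\sup|\widetilde F-F|\lesssim h^{r+1}$.

Replace $\widetilde F$ by its running supremum, truncated to $[0,1]$. This does not increase the uniform error. Lemma 2 with $\lambda=0$ then shows that $\widehat G^{-1}\circ\widetilde F$ has expected gap $O(h^{r+1})$.

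*Upper bound for $r\ge1$.* Take $h\asymp n^{-1/(2r+3)}$. Let $\bar f$ be the $L^2[0,1]$ projection of $\widetilde f$ onto the closed convex set $\mathcal H_r$. By (A.2), $\mathrm E\int(\bar f-f)^2\lesssim h^{2r}$.

Let $\bar F$ be the CDF of $\bar f$, and use the strictly increasing strategy $\bar s:=s_{\bar F}$. Put $\zeta:=(\bar s-s_F)F^m$. Since $\bar s'=m(v-\bar s)\bar f/\bar F$,
$$\zeta'=mF^{m-1}(v-\bar s)\big(F\bar f/\bar F-f\big).$$
As $0\le v-\bar s\le v\le2\bar F$, it follows that $|\zeta'|\le mF^{m-1}q$, where $q:=|\bar f-f|+4\sup|\bar F-F|$.

Let $q^*$ be the uncentered Hardy–Littlewood maximal function of $q$. Here $R=X$, so Lemma 1(b) gives
$$\rho=\sup_z\{\zeta(V)-\zeta(z)-\Gamma(X,F(z))\}\le m\sup_z\{q^*(V)|z-V|-c(z-V)^2\}\lesssim q^*(V)^2 .$$
The maximal inequality $\int(q^*)^2\lesssim\int q^2$ now gives $\varepsilon(\bar s,F)\lesssim\int(\bar f-f)^2$. ∎

## B Lemmas

**Lemma 1.** *Let $F\in\mathcal F_\infty$, and let $\sigma$ have gap $\varepsilon$.*

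*(a) $U(v)=\sup_b(v-b)P_\sigma(b)\ge0$, and $\varepsilon=\mathrm E\rho\ge\mathrm E\,\Gamma(X,R)$.*

*(b) If $F\in\mathcal F_A$, then $\Gamma(x,u)\ge mc_m\max\{x,u\}^{m-1}(x-u)^2/A$, where $c_m:=2^{-m-2}$.*

*(c) If $\sigma$ is a monotone strategy $s$, then*
$$\varepsilon\ge\mathrm E\sup_z\big\{(V-s(z))F(z)^m-(V-s(V))F(V)^m\big\}.$$

*(d) $|\beta_F(u)-\beta_F(x)|\le m|u-x|/\max\{u,x\}$.*

**Proof.** (a) Both suprema are nonnegative. A bid $b<v$ with $H(b)>0$ earns at most $\pi(v,H(b))$, which is at most $U(v)$ by left continuity of $\beta$. Conversely, bids just above $\beta(u)$ win with probability at least $u^m$. So the suprema agree.

Awarding the object to the highest rank implements uniform tie-breaking. The expected payoff is therefore $\mathrm E\pi(V,R)$, and $\varepsilon=\mathrm E\rho$. Since $\mathrm E\phi(X)=\mathrm E\phi(R)$,
$$\varepsilon\ge\mathrm E[\pi(V,X)-\pi(V,R)]=\mathrm E\,\Gamma(X,R)\ge0.\tag{B.1}$$

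(b) Use $|Q(x)-Q(y)|\ge|x-y|/A$, and integrate only over the upper half of the interval between $x$ and $u$. There $y\ge\max\{x,u\}/2$ and $\int|x-y|\,dy\ge(x-u)^2/8$.

(c) Bidding just above $s(z)$, or bidding zero, shows that $U(v)\ge(v-s(z))F(z)^m$. By (B.1), the expected payoff is at most $\mathrm E\pi(V,X)$. Moreover, $\beta(X)=s(V)$ almost surely.

(d) For $x<u$, we have $u^m(\beta_F(u)-\beta_F(x))\le\int_x^uQ\,dy^m\le mu^{m-1}(u-x)$. ∎

**Lemma 2.** *Let $F\in\mathcal F_A$ with $A<\infty$, let $\lambda\ge0$, and let $\tau:\mathbb R\to[0,1]$ be nondecreasing. Put $\Delta(u):=|\tau(F_\lambda^{-1}(u))-u|$. The strategy $v\mapsto\beta_F(\tau(v+\lambda Z))$ has gap at most*
$$4mA\lambda^2+4m\int_0^1\sup_u\big\{\Delta(u)-c_m(u-x)^2/A\big\}\,dx .$$

**Proof.** Call the integral $I$, and note that $I\ge\int\Delta$. Let $S:=F_\lambda(V+\lambda Z)$, which is uniform, and let $\vartheta:=\tau\circ F_\lambda^{-1}$. Then $B=\beta_F(\vartheta(S))$ almost surely, so $\beta=\beta_F\circ\vartheta$ off a countable set. By left continuity, that set can be ignored in the definition of $U$. Off it, Lemma 1(d) gives $|\phi(u)|\le mu^{m-1}\Delta(u)$. Now write
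$$\varepsilon=\mathrm E[U(V)-\pi_F(V,X)]+\mathrm E\,\Gamma(X,S)+\mathrm E[\pi_F(V,S)-\pi_F(V,R)]+\mathrm E\phi(R).$$

The first term equals $\mathrm E\sup_u\{-\phi(u)-\Gamma(X,u)\}$, which is at most $mI$ by Lemma 1(b).

For the second, $F(V-2\lambda)\le S\le F(V+2\lambda)$. Thus $|S-X|\le2A\lambda$, and $|Q(y)-V|\le2\lambda$ for $y$ strictly between $X$ and $S$. So $\Gamma(X,S)\le4mA\lambda^2$.

For the third, $\vartheta(R)=\vartheta(S)$ almost surely, so $|R-S|\le\Delta(R)+\Delta(S)$. This term is at most $2mI$. The fourth is at most $mI$. ∎

**Lemma 3.** *Suppose that Assumption 1 holds.*

*(a) $|\widehat\Psi-\Psi|\le3d_n$ on $[-1,2]$.*

*(b) Let $F\in\mathcal F_A$ with $A<\infty$, let $0<k\le x\le1$, and put*
$$W:=\sup_u\frac{|\alpha(u)-\alpha(x)|}{\max\{|u-x|,k\}}.$$
*On $\{v\in[-1,2]:|F(v)-x|\le3k\}$, the function $\widehat\Psi-\Psi$ is within $12kW+8AW^2$ of an affine function with slope $\alpha(x)$. Moreover, $\|W\|_p\lesssim\sqrt{p/(nk)}+p/(nk)$ for $p\ge1$.*

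**Proof.** The objective in (2.2) is zero below $B_{\min}$, and it increases only at observed bids. We may therefore maximize over $b=\beta_F(u)$ with $u\in[0,1]$. Using $u\beta_F'=m(Q-\beta_F)$, we get
$$\widehat\Psi(v)=\max_u\Big\{\int_0^u(v-Q)+\nu(v,u)\Big\},$$
$$\nu(v,u):=(v-\beta_F(u))\alpha(u)+\frac{m-1}m\int_0^u\alpha\,d\beta_F .$$
Also $\Psi(v)=\max_u\int_0^u(v-Q)$, with the maximum attained at $u=F(v)$. Since $|\nu|\le3d_n$, (a) follows.

For (b), the affine function is $\nu(\cdot,x)$. The difference $\nu(v,u)-\nu(v,x)$ equals
$$(v-\beta_F(u))(\alpha(u)-\alpha(x))+\frac{m-1}m\int_x^u(\alpha-\alpha(x))\,d\beta_F-\frac{\alpha(x)}m(\beta_F(u)-\beta_F(x)).$$
Since $\alpha(0)=0$ and $x\ge k$, we have $|\alpha(x)|\le xW$. With Lemma 1(d), the display is at most $4W\max\{|u-x|,k\}$ in absolute value.

Taking $u=F(v)$ gives $\widehat\Psi(v)-\Psi(v)-\nu(v,x)\ge-12kW$. For the other direction, use
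$$\Psi(v)-\int_0^u(v-Q)\ge(u-F(v))^2/(2A).$$
The same difference is then at most $\sup_{y\ge0}\{4W(y+3k)-y^2/(2A)\}=12kW+8AW^2$.

Finally, condition on the number of points $G(B_{il})$ within distance $t$ of $x$. Apply the DKW inequality to those points and Bernstein's inequality to their number. This gives
$$\Big\|\sup_{|u-x|\le t}|\alpha(u)-\alpha(x)|\Big\|_p\lesssim\sqrt{pt/n}+p/n .$$
Divide by $t/2$ and sum over $t=2^ik$, $i\ge0$. ∎

The remaining lemmas use one family of distributions. For $2\le A<\infty$, let $F_*$ be uniform on $[0,1/A]\cup[1-1/A,1]$. Its quantile function satisfies $Q_*(u)\le1/2$ for $u\le1/2$, and $Q_*(u)\ge u$ for $u>1/2$.

Split $(3/4,1)$ into $K$ cells $J_j=(a_j,a_j+k)$, where $k:=1/(4K)$, and put $I_j:=Q_*(J_j)$. Fix a smooth nonzero function $\Omega$ supported in $[1/3,2/3]$, and let $w_j(u):=\Omega'((u-a_j)/k)$. For $\theta\in\{0,1\}^K$, define $F_\theta$ by
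$$F_\theta^m:=F_*^m+\delta\sum_j\theta_jw_j(F_*).$$
Throughout, $k\le c_0$ and $0<\delta\le c_0k$, where $c_0$ is a small constant depending only on $N$. Equivalently, $F_\theta=F_*+\sum_j\theta_jD_j(F_*)$, where
$$D_j(u):=(u^m+\delta w_j(u))^{1/m}-u=\frac{\delta w_j(u)}{mu^{m-1}}+O(\delta^2),\qquad|D_j'|\lesssim\delta/k.\tag{B.2}$$

**Lemma 4.** *(a) $F_\theta$ has density in $[A/4,3A/4]$ on the support of $F_*$. Also $Q_\theta=Q_*$ off the cells, and $|Q_\theta-Q_*|\lesssim\delta/A$.*

*(b) The equilibrium bid distributions satisfy $dG_\theta/dG_*=\prod_j(1+\gamma_j)^{\theta_j}$, where $|\gamma_j|\lesssim\delta/A$ and $\int\gamma_j\,dG_*=0$. The $\gamma_j$ do not depend on $\theta$. They are supported on disjoint intervals, each of probability $k$ under every $G_\theta$.*

*(c) Under $F_\theta$, any strategy with gap $\varepsilon$ has $U(v)\ge4^{-m}(v-1/2)-4\varepsilon$.*

**Proof.** Part (a) follows from (B.2).

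For (b), write $\beta_\theta$ and $\beta_*$ for the equilibrium bid quantile functions. We have
$$u^m\beta_F(u)=u^mQ(u)-\int_0^{Q(u)}F^m,\qquad\int_{I_j}(F_\theta^m-F_*^m)=0 .$$
Hence $\beta_\theta=\beta_*$ outside the cells with $\theta_j=1$, and its restriction to $J_j$ depends only on $\theta_j$.

For $u\ge3/4$, we have $Q_\theta(u)-\beta_\theta(u)\ge\int_0^{1/2}(Q_\theta(u)-Q_\theta(y))\,dy^m\ge2^{-m}/4$. So $\beta_\theta'=m(Q_\theta-\beta_\theta)/u\asymp1$ there. By (a), the differences $\beta_\theta-\beta_*$, $\beta_\theta'-\beta_*'$ and $G_\theta-G_*$ are all $O(\delta/A)$. Since $\beta_*'$ is $C$-Lipschitz on $[3/4,1]$ and $g_\theta=1/\beta_\theta'(G_\theta)$, (b) follows.

For (c), the event $\{X\le1/2,\,R\ge1/4\}$ has probability at least $1/4$. On it, $\rho\ge4^{-m}(\beta(1/4)-1/2)_+$. Thus $\beta(1/4)\le1/2+4^{m+1}\varepsilon$. Now use $U(v)\ge\pi(v,1/4)$. ∎

**Lemma 5.** *There is $c_1>0$ such that, if $nk\delta^2/A^2\le c_1$, every estimator satisfies*
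$$\max_\theta\mathrm E_\theta\,\varepsilon(\widehat\sigma,F_\theta)\gtrsim\min\{k^2/A,\ A\delta^2/k^2\}.$$

**Proof.** Fix a strategy, a distribution $F=F_\theta$ and a cell $J=J_j$. Define the local loss
$$\ell=\ell_j:=k\varepsilon+\mathrm E[\rho1_J(R)]+\mathrm E\big[\Gamma(X,R)(1_J(R)+1_J(X))\big],$$
and put $\omega:=\ell/k+\sqrt{k\ell/A}$. By Lemma 1(a), $\sum_j\ell_j\le4\varepsilon$. We show that no strategy has a small local loss under both values of $\theta_j$.

*Step 1: ranks nearly reveal valuations.* Suppose that $R\in J$. If $X>1/2$, Lemma 1(b) gives $|V-Q(R)|\le4|X-R|/A\lesssim\sqrt{\Gamma(X,R)/A}$. If $X\le1/2$, then $\Gamma(X,R)\ge\int_{5/8}^{3/4}\frac18\,dy^m\gtrsim1\ge|V-Q(R)|$. By Cauchy–Schwarz,
$$\mathrm E\big[|V-Q(R)|1_J(R)\big]\lesssim\omega.\tag{B.3}$$

*Step 2: a weak first-order condition.* Let $\chi$ be smooth and compactly supported in $J$, with $|\chi|+k|\chi'|\le C_1$ for a fixed $C_1$. For $|t|\le k/(2C_1)$, let $T$ be the inverse of $u\mapsto u-t\chi(u)$. It maps $J$ onto itself and is the identity elsewhere. It moves points by $O(|t|)$, and $T(R)$ has density $1-t\chi'$. Therefore
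$$\ell\ge\mathrm E[\pi(V,T(R))-\pi(V,R)]=\mathrm E\int_R^{T(R)}(V-Q(y))\,dy^m+t\int\phi\chi' .$$
By (B.3) and $Q'\le4/A$ on $J$, the expectation on the right is $O(|t|\omega+t^2k/A)$.

Take $t=\pm\min\{k,\sqrt{A\ell/k}\}/(2C_1)$, or let $t\to0$ if $\ell=0$. This gives $|\int\phi\chi'|\lesssim\omega$. Define
$$\Phi(x):=-\int_x^1\chi'(u)u^m\,du=\chi(x)x^m+\int_x^1\chi\,du^m .$$
Since $\beta(u)=\int_0^11(H(b)<u)\,db$, the bound takes the two equivalent forms
$$\int_0^1\Phi(H(b))\,db=\int\chi Q\,du^m+O(\omega),\tag{B.4}$$
$$\int_0^1\chi(H(b))H(b)^m\,db=\int\chi\,(Q-\beta)\,du^m+O(\omega).\tag{B.5}$$

*Step 3: the bids in a cell have spread of order $k$.* Let $J'$ be the middle half of $J$. Taking $\chi\ge1_{J'}$ in (B.5) gives
$$\mathrm{Leb}\{b:H(b)\in J'\}\lesssim k+\omega.\tag{B.6}$$
On $\{R\in J\}$, we have $V-\beta(R)=(U(V)-\rho)R^{-m}\ge U(V)-C\rho$ and $Q(R)\ge3/4$. Lemma 4(c) then gives
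$$Q(R)-\beta(R)\ge4^{-m-1}-C\big(|V-Q(R)|+\rho+\varepsilon\big).$$
Multiply by $mR^{m-1}w_j(R)^2$ and take expectations. Using (B.3), and (B.5) with $\chi=w_j^2$, we obtain
$$\int_0^1w_j(H(b))^2H(b)\,db\ge ck-C\omega.\tag{B.7}$$

*Step 4: comparing neighbors.* Let superscripts $0$ and $1$ refer to two parameters that differ only in $\theta_j$. The strategy is the same under both. Since $dF^1/dF^0=1+D_j'(F^0)$,
$$H^1(b)-H^0(b)=\mathrm E^0\big[D_j'(X)1(R\le H^0(b))\big]=O(\delta).$$
With $X$ in place of $R$, the expectation would equal $D_j(H^0(b))$. For any $y>0$, the two indicators can differ only if $|X-H^0(b)|\le y$ or $|X-R|>y$. By Lemma 1(b) and Markov's inequality, the replacement error is at most $C(\delta/k)(y+A\ell^0/y^2)$. Optimizing over $y$ gives
$$H^1-H^0=D_j(H^0)+O(\delta\eta),\qquad\eta:=(A\ell^0/k^3)^{1/3}.\tag{B.8}$$

Now take $\chi(u)=\Omega((u-a_j)/k)$. Then $\Phi'(u)=u^mw_j(u)/k$ and $|\Phi''|\lesssim k^{-2}$. The derivative $\Phi'$ vanishes outside the middle third of $J$, and $\delta\le c_0k$. Hence $\Phi(H^1)=\Phi(H^0)$ unless $H^0\in J'$. Where $H^0\in J'$, (B.2) and (B.8) give
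$$\Phi(H^1)-\Phi(H^0)=\frac\delta k\Big\{\frac{H^0w_j(H^0)^2}m+O(\eta+\delta/k)\Big\}.$$

Suppose that $\eta\le c_0$ and $\omega^0+\omega^1\le c_0\delta$. By (B.6) and (B.7), the integral of the last display over $b$ is at least $(c-Cc_0)\delta$. By (B.4) and Lemma 4(a), it is at most $C(k\delta/A+\omega^0+\omega^1)\le Cc_0\delta$. Here $c$ and $C$ do not depend on $c_0$, so this is a contradiction once $c_0$ is small. Consequently,
$$\ell^0+\ell^1\gtrsim k\min\{k^2/A,\ \delta,\ A\delta^2/k^2\}.$$
The middle entry is the geometric mean of the other two and can be dropped.

*Step 5: Assouad's argument.* By Lemma 4(b), the laws of the data under neighboring parameters have Kullback–Leibler divergence $O(nk\delta^2/A^2)$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. Integrating the last display against the minimum of the two laws gives
$$\mathrm E^0\ell_j^0+\mathrm E^1\ell_j^1\gtrsim k\min\{k^2/A,\ A\delta^2/k^2\}$$
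for any estimator. Average over $\theta$, sum over the $1/(4k)$ cells, and use $\sum_j\ell_j\le4\varepsilon$. ∎

**Lemma 6.** *Fix $r\in[0,1)$ and $c'\in(0,c_0]$, and let $\delta=c'k^{1+r}$. There are constants $K_0$ and $c_1>0$ such that, if $K\ge K_0$ and $nk\delta^2/A^2\le c_1\log K$, every monotone estimator has expected gap $\gtrsim\delta$ under some $F_\theta$.*

**Proof.** Give $\theta$ the uniform prior, and put $M:=\lfloor K^{(1-r)/3}\rfloor$.

*Step 1: many cells remain uncertain.* By Lemma 4(b), the $\theta_j$ are independent under the posterior, with log odds $Y_j:=\sum_{i,l}\log(1+\gamma_j(B_{il}))$. Under any $\theta$, each summand has mean and second moment $O(k\delta^2/A^2)$. Hence $\mathrm E|Y_j|\lesssim c_1\log K+\sqrt{c_1\log K}$.

Call cell $j$ *uncertain* if $|Y_j|\le\frac12\log M$. Both values of $\theta_j$ then have posterior probability at least $1/(2\sqrt M)$. For small $c_1$ and large $K_0$, each cell is uncertain with probability at least $7/8$. So with probability at least $1/2$, at least $3K/4$ cells are uncertain. Fix such data, and let $s$ be the selected strategy. It suffices to show that its posterior expected gap is $\gtrsim\delta$.

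*Step 2: most cells have a positive margin.* Let $\mu:=4^{-m-2}$. Call cell $j$ *thin* if $z-s(z)<\mu$ for some $z\in I_j$. By monotonicity, every type in $I_{j+1}$ then earns at most $\mu+2k\le2\mu$. By Lemma 4(c), such a type could earn $4\mu-4\varepsilon$.

If more than $K/4$ cells are thin, it follows that $\varepsilon\gtrsim1$ for every $\theta$, and we are done. Otherwise at least $K/2$ cells are *good*, meaning uncertain and not thin.

Group the cells into at most $2K/M$ blocks of at most $M$ consecutive cells. Keep the blocks with at least $M/8$ good cells. Together they contain at least $K/4$ good cells.

*Step 3: deviations within a block.* Define $\Pi_\theta(z):=(z-s(z))F_\theta(z)^m-\int_0^zF_*^m$. For valuations $v$ and $z$ in one block, the expression in Lemma 1(c) equals
$$\Pi_\theta(z)-\Pi_\theta(v)+\int_v^z\big(F_*(y)^m-F_\theta(z)^m\big)dy\ \ge\ \Pi_\theta(z)-\Pi_\theta(v)-mM^2k^2.\tag{B.9}$$
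Our choice of $M$ makes $M^2k^2/\delta$ tend to zero as $K\to\infty$.

On $I_j$, the function $\Pi_\theta$ depends only on $\theta_j$. Let $q_j$ be the supremum over $I_j$ of the larger of its two versions. The versions differ by $(z-s(z))\,\delta\,w_j(F_*(z))$, and $w_j$ takes both signs. So on a good cell, whatever the value of $\theta_j$,
$$\Pi_\theta\le q_j-c\delta\quad\text{on a subset of }I_j\text{ of }F_\theta\text{-probability}\gtrsim k.\tag{B.10}$$

Take a retained block with $M'\ge M/8$ good cells, and let $\bar q$ be a median of their values $q_j$. At least $M'/2$ of them have $q_j\ge\bar q$. For each of these, $\sup_{I_j}\Pi_\theta=q_j$ with posterior probability at least $1/(2\sqrt M)$, independently across cells. Thus the supremum of $\Pi_\theta$ over the block is at least $\bar q$ with posterior probability at least $1-e^{-\sqrt M/32}\ge1/2$.

At least $M'/2$ good cells in the block have $q_j\le\bar q$. On the event just described, (B.9) and (B.10) show that each of them contributes $\gtrsim k\delta$ to the lower bound in Lemma 1(c). The integrand of that bound is nonnegative everywhere. Summing over the retained blocks gives a posterior expected gap $\gtrsim Kk\delta=\delta/4$. ∎
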